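\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A One-Inequality Convergence Proof for the Saddle-Point Alternating Direction Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many saddle-point problems consist of small blocks that interact only through constraints. Karabag, Fridovich-Keil, and Topcu analyzed an alternating direction method of multipliers for such problems. Their main result is that the iterates converge in the convex-concave case whenever the Lagrangian has a saddle point. We give a short, self-contained proof under the same hypotheses. It rests on one inequality, which is the optimality condition of the problem with an error term. Testing the inequality at a solution shows that the error vanishes, and passing to the limit in it identifies the solution to which the method converges. The proof needs no derivatives, monotone operators, or fixed-point theory.
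\end{abstract}

\section{Introduction}
In a saddle-point problem, one player tries to lower a payoff that another tries to raise. Zero-sum games, robust estimation, and resource allocation against an adversary all take this form. Our subject is the decomposable problem
\begin{equation}\label{prob}
\begin{aligned}
\min_{x_a}\max_{x_b}\quad & f(x_a,x_b)=\sum_{i=1}^N f_i(x_{a,i},x_{b,i})\\
\text{subject to}\quad & x_a\in\mathcal X_a,\quad x_b\in\mathcal X_b,\\
& x_{a,i}\in\mathcal X_{a,i},\quad x_{b,i}\in\mathcal X_{b,i}\quad\text{for all } i.
\end{aligned}
\end{equation}
Throughout, the constraint sets are nonempty, compact, convex subsets of Euclidean spaces. Each $f_i:\mathcal X_{a,i}\times\mathcal X_{b,i}\to\mathbb R$ is convex and lower semicontinuous in its first argument, and concave and upper semicontinuous in its second.

The saddle-point alternating direction method of multipliers (SP-ADMM) solves a small game in each block, projects onto the global sets $\mathcal X_a$ and $\mathcal X_b$, and corrects the multipliers. The main result of Karabag, Fridovich-Keil, and Topcu \cite[Proposition~2]{kft} states that its iterates converge to a saddle point of \eqref{prob}, provided that the Lagrangian has a saddle point.

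Our contribution is a simpler proof of this result. We write the optimality conditions of both players, for both kinds of constraints, as one inequality \eqref{opt}. The iterates satisfy the same inequality with one inner product in place of the zero on its right side; see \eqref{key}. Convergence follows by comparing the two. The proof allows nonsmooth objectives, unequal penalty parameters, and any initialization, and it gives the convergence of the multipliers as well.

\section{Related Work}
\textit{Direct analyses of ADMM:}
The proof in \cite{kft} adapts that of Boyd et al.\ \cite{boyd}. It adds four estimates of objective values and regroups them into the decrease of a sum of four squares. He and Yuan \cite{heyuan} treat ADMM for minimization by writing an iteration as a perturbed variational inequality, using an auxiliary multiplier and block matrices. We borrow the idea of a perturbed optimality condition from them.

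\textit{Operator splitting:}
ADMM is a form of Douglas--Rachford splitting \cite{gabay,lm}, which is a proximal point method \cite{eb}. Saddle functions induce maximal monotone operators \cite{rock}, so the result of \cite{kft} also follows from this theory. This is the shortest earlier route that we know. Brice\~no-Arias \cite{ba} takes it for equilibrium problems, the setting closest to ours. Svaiter \cite{svaiter} and Bredies et al.\ \cite{bredies} give streamlined convergence proofs for the splitting method. Our sequence $s^k$ is the Douglas--Rachford sequence of \cite{lm}, and its descent property \eqref{descent} is known from \cite{lm,eb}. Our last step is the usual argument for Fej\'er monotone sequences \cite[Ch.~5]{bc}. What we simplify is the derivation of the descent and the identification of the limit.

\textit{ADMM for minimax problems:}
Zhang et al.\ \cite{zhang} combine ADMM with supergradient and extragradient steps. Wilson \cite{wilson} reduces bilinear problems to ordinary ADMM and invokes its classical convergence theory. These algorithms differ from SP-ADMM.

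\section{Notation and Preliminaries}
\subsection{Notation}
A letter without a player subscript is a pair, as in $x=(x_a,x_b)$. We collect the local and the global constraints in
\[
C=\prod_{i}\mathcal X_{a,i}\times\prod_{i}\mathcal X_{b,i},
\qquad D=\mathcal X_a\times\mathcal X_b .
\]
The feasible set of \eqref{prob} is the product set $C\cap D$. Given penalty parameters $\rho_a,\rho_b>0$, we use the inner product
\[
\langle x,y\rangle=\rho_a x_a^\top y_a+\rho_b x_b^\top y_b
\]
and its norm $\|\cdot\|$. The Euclidean norm is $\|\cdot\|_2$. The projection $P$ onto $D$ in the norm $\|\cdot\|$ consists of the Euclidean projections onto $\mathcal X_a$ and $\mathcal X_b$. For multipliers $\lambda$ we write $u=(\lambda_a/\rho_a,\lambda_b/\rho_b)$, so that $\langle u,y\rangle=\lambda_a^\top y_a+\lambda_b^\top y_b$.

\subsection{Preliminaries}
The Nikaid\^o--Isoda function \cite{ni} of the game is
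\[
G(x,y)=f(x_a,y_b)-f(y_a,x_b),\qquad x,y\in C.
\]
It satisfies $G(x,y)=-G(y,x)$. The hypotheses on $f$ make $G(\cdot,y)$ convex and lower semicontinuous. A feasible $x$ is a saddle point of \eqref{prob} if $G(x,y)\le0$ for all feasible $y$, as one sees by taking $y_a=x_a$ or $y_b=x_b$.

We need one elementary fact. If $\varphi$ is a real convex function on a convex set $K$, and $p$ minimizes $\varphi+\frac12\|\cdot-v\|^2$ on $K$, then
\begin{equation}\label{first}
\varphi(p)-\varphi(y)\le\langle p-v,\,y-p\rangle\quad\text{for all }y\in K.
\end{equation}
Indeed, comparing $p$ with $p+t(y-p)$ for $0<t\le1$ gives
\[
0\le t\big(\varphi(y)-\varphi(p)\big)+t\langle p-v,y-p\rangle+\tfrac{t^2}{2}\|y-p\|^2.
\]
Divide by $t$ and let $t\to0$. Two uses of \eqref{first} with $\varphi=0$ give the familiar bound $\|Pv-Pv'\|^2\le\langle v-v',Pv-Pv'\rangle$, so $P$ is continuous.

\section{Saddle-Point ADMM and Its Convergence}
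SP-ADMM imposes the global constraints on a copy $z$ of $x$. For $x\in C$ and $z\in D$, the Lagrangian for the constraint $x=z$ is
\begin{multline*}
\mathcal L(x_a,x_b,z_a,z_b,\lambda_a,\lambda_b)\\
=f(x_a,x_b)+\lambda_a^\top(x_a-z_a)-\lambda_b^\top(x_b-z_b).
\end{multline*}
(In \cite{kft}, indicator functions enforce $x\in C$ and $z\in D$.) The augmented Lagrangian adds $\frac{\rho_a}{2}\|x_a-z_a\|_2^2-\frac{\rho_b}{2}\|x_b-z_b\|_2^2$. Up to a term that depends only on $\lambda$, it equals
\begin{equation}\label{aug}
f(x_a,x_b)+\tfrac{\rho_a}{2}\|x_a-z_a+u_a\|_2^2-\tfrac{\rho_b}{2}\|x_b-z_b+u_b\|_2^2 .
\end{equation}
Algorithm~\ref{alg} is therefore \cite[Algorithm~2]{kft}, written with $u$ in place of $\lambda$.

\begin{algorithm}[t]
\DontPrintSemicolon
Choose any $z^0\in D$ and any $u^0$.\;
\For{$k=0,1,\ldots$}{
$x^{k+1}=$ the saddle point of \eqref{aug} on $C$, with $(z,u)=(z^k,u^k)$\label{xstep}\;
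$z^{k+1}=P(x^{k+1}+u^k)$\label{zstep}\;
$u^{k+1}=u^k+x^{k+1}-z^{k+1}$\label{ustep}\;
}
\caption{SP-ADMM with scaled multipliers}\label{alg}
\end{algorithm}

Line~\ref{xstep} is well defined by the minimax theorem \cite{sion}: on a product of two nonempty compact convex sets, a real function that is convex and lower semicontinuous in one variable and concave and upper semicontinuous in the other has a saddle point. The quadratic terms make it unique. We make no other use of this theorem.

The hypothesis for convergence is \cite[Assumption~1]{kft}.

\begin{assumption}\label{ass}
There are $x^*\in C$, $z^*\in D$, and $\lambda^*$ such that the value $\mathcal L^*$ of $\mathcal L$ at $(x^*,z^*,\lambda^*)$ satisfies
\begin{multline}\label{assdual}
\mathcal L(x_a^*,x_b^*,z_a^*,z_b^*,\lambda_a,\lambda_b^*)\le\mathcal L^*\\
\le\mathcal L(x_a^*,x_b^*,z_a^*,z_b^*,\lambda_a^*,\lambda_b)
\end{multline}
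for all $\lambda$, and
\begin{multline}\label{assprimal}
\mathcal L(x_a^*,y_b,z_a^*,w_b,\lambda_a^*,\lambda_b^*)\le\mathcal L^*\\
\le\mathcal L(y_a,x_b^*,w_a,z_b^*,\lambda_a^*,\lambda_b^*)
\end{multline}
for all $y\in C$ and $w\in D$.
\end{assumption}

\begin{proposition}\label{main}
Let Assumption~\ref{ass} hold. For all $\rho_a,\rho_b>0$ and every initialization, the sequences $x^k$ and $z^k$ of Algorithm~\ref{alg} converge to the same saddle point $\bar x$ of \eqref{prob}. The multipliers also converge.
\end{proposition}

The proof is in the Appendix.

If \eqref{prob} has several saddle points, $\bar x$ need not be the one in Assumption~\ref{ass}. The proposition implies that the residuals $x^k-z^k$ and $z^k-z^{k-1}$ in the stopping rule of \cite{kft} tend to zero. If the $f_i$ are continuous, and in particular if they are Lipschitz, it also implies $f(x^k)\to f(\bar x)$.

\section{Comparison with Earlier Proofs}
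\subsection{The Original Proof}
In our notation, the potential of \cite{kft} is $\|z^k-x^*\|^2+\|u^k-u^*\|^2$. We use $\|(z^k-x^*)+(u^k-u^*)\|^2$. With this choice, the single line \eqref{sandwich} replaces the summing of four estimates, the four regrouping identities, and the bounds on the leftover cross terms.

The proof in \cite{kft} also infers convergence directly from the vanishing of the residuals. This step needs a further argument, since a bounded sequence such as $\sin(\log k)$ can have square-summable increments and no limit. The Appendix supplies one.

\subsection{The Operator Proof}
Specialized to \eqref{prob} and to finite dimensions, the Douglas--Rachford route has six steps.
\begin{enumerate}
\item Attach a monotone operator to $f$ and $C$, and show that Line~\ref{xstep} evaluates its everywhere defined resolvent $J$.
\item Show that the reflections $2J-I$ and $2P-I$ are nonexpansive.
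\item Recast the algorithm as the iteration of the map $T=\frac12I+\frac12(2J-I)(2P-I)$.
\item Show that Assumption~\ref{ass} yields a fixed point of $T$, and that every fixed point yields a saddle point.
\item Obtain a descent inequality from the parallelogram law.
\item Show that a cluster point is fixed, and apply the descent inequality to it.
\end{enumerate}
We keep the pattern of step 6. The operator, its resolvent, the reflections, and the map $T$ all disappear, along with the facts that must be proved about them. There are two reasons. First, we compare an iterate only with a solution, so we never need to know how Line~\ref{xstep} depends on its input. Second, \eqref{key} becomes the optimality condition when its error term vanishes, so nothing has to be translated between fixed points and saddle points.

The proofs in \cite{svaiter,bredies} do not compose reflections, but they retain step 1 and identify the limit through closedness properties of maximal monotone operators. In return, they cover general operators on Hilbert spaces, which we do not.

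\section{Conclusion}
We proved the convergence of SP-ADMM under its original hypotheses from one perturbed optimality condition. Three properties of the Nikaid\^o--Isoda function carry the argument: convexity gives the inequality, antisymmetry gives the descent, and lower semicontinuity identifies the limit.

\appendices
\section{Proof of Proposition \ref{main}}
Let $s^k=z^k+u^k$ and $d^k=z^k-x^{k+1}$. Lines~\ref{zstep} and~\ref{ustep} say that
\begin{equation}\label{s}
s^{k+1}=x^{k+1}+u^k=s^k-d^k,\qquad z^{k+1}=P(s^{k+1}).
\end{equation}
Call $(x^*,u^*)$ an \emph{optimal pair} if $x^*\in C\cap D$ and
\begin{equation}\label{opt}
G(x^*,y)+\langle u^*,w-y\rangle\le0
\end{equation}
for all $y\in C$ and $w\in D$. Taking $w=y\in C\cap D$ shows that such an $x^*$ is a saddle point of \eqref{prob}. We check at the end that Assumption~\ref{ass} provides an optimal pair, and that
\begin{equation}\label{key}
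\boxed{\,G(x^{k+1},y)+\langle u^k,w-y\rangle\le\langle d^k,s^{k+1}-y\rangle\,}
\end{equation}
for all $k\ge1$, $y\in C$, and $w\in D$.

Let $(x^*,u^*)$ be any optimal pair, and put $s^*=x^*+u^*$. Use \eqref{opt} with $(y,w)=(x^{k+1},z^k)$ and \eqref{key} with $y=w=x^*$. Since $G$ is antisymmetric,
\begin{equation}\label{sandwich}
\langle d^k,u^*\rangle\le G(x^{k+1},x^*)\le\langle d^k,s^{k+1}-x^*\rangle .
\end{equation}
Thus the vectors $d^k$ and $s^{k+1}-s^*$ have a nonnegative inner product. Their sum is $s^k-s^*$, so
\begin{equation}\label{descent}
\|s^{k+1}-s^*\|^2+\|d^k\|^2\le\|s^k-s^*\|^2,\qquad k\ge1.
\end{equation}
Hence $s^k$ is bounded, and summing over $k$ gives $d^k\to0$.

As $C$ is compact and $u^k=s^{k+1}-x^{k+1}$, some subsequence of $(x^{k+1},u^k)$ converges to a pair $(\bar x,\bar u)$. Along it, $z^k=x^{k+1}+d^k\to\bar x$, so $\bar x\in C\cap D$. The right side of \eqref{key} tends to zero and $G(\cdot,y)$ is lower semicontinuous, so $(\bar x,\bar u)$ is an optimal pair.

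Therefore \eqref{descent} holds with $s^*=\bar x+\bar u$. The distance from $s^{k+1}=x^{k+1}+u^k$ to this point is nonincreasing and tends to zero along the subsequence, so $s^k\to\bar x+\bar u$. Then $z^k=P(s^k)$ converges, and the subsequence shows that its limit is $\bar x$. Finally, $x^{k+1}=z^k-d^k\to\bar x$ and $u^k=s^k-z^k\to\bar u$.

\subsection{Proof of \eqref{opt} under Assumption \ref{ass}}
An affine function of $\lambda_a$ or $\lambda_b$ that is bounded on one side is constant, so \eqref{assdual} forces $x^*=z^*\in C\cap D$. The outer terms of \eqref{assprimal} now give
\[
f(x_a^*,y_b)-\lambda_b^{*\top}(y_b-w_b)\le f(y_a,x_b^*)+\lambda_a^{*\top}(y_a-w_a),
\]
which is \eqref{opt}.

\subsection{Proof of \eqref{key}}
Write $x=x^{k+1}$ and $v=z^k-u^k$. By Line~\ref{xstep}, the value of \eqref{aug} at $(x_a,y_b)$ is at most its value at $(y_a,x_b)$. That is,
\[
\tfrac12\|x-v\|^2\le G(y,x)+\tfrac12\|y-v\|^2\quad\text{for all }y\in C.
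\]
Since $G(x,x)=0$, we can apply \eqref{first} at $p=x$ with $\varphi=G(\cdot,x)$. For $k\ge1$ we can also apply it to the projection $z^k=P(s^k)$ with $\varphi=0$. The results are
\[
G(x,y)\le\langle u^k-d^k,y-x\rangle,\qquad \langle u^k,w\rangle\le\langle u^k,z^k\rangle .
\]
So the left side of \eqref{key} is at most
\[
\langle u^k-d^k,y-x\rangle+\langle u^k,z^k-y\rangle=\langle d^k,x+u^k-y\rangle ,
\]
and $x+u^k=s^{k+1}$ by \eqref{s}. \hfill$\square$

\end{document}
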